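\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem*{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\numberwithin{equation}{section}

\title{Sharp Momentum Thresholds for Sharpness-Aware Minimization\\ and the Extragradient Method}
\author{Claude}
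\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Khanh, Mordukhovich, and Tran proved convergence of sharpness-aware minimization and of the extragradient method with momentum by treating them as inexact gradient methods. For momentum $\beta$ and perturbation parameter $\rho$, their reduction requires $L|\rho|<1-\beta^2$. We determine how far this can be relaxed when the parameters are constant and the extrapolation coefficient lies in $[0,1]$. Let $\tau$ be the stepsize, let $L|\rho|<1$, and put $\Theta=L\tau+(L\rho)^2\sqrt{L\tau}$. If $1-\beta\ge8\Theta$, both methods drive the gradient to zero on every $L$-smooth function bounded from below. If $1-\beta\le c_0\Theta$, where $c_0>0$ is an absolute constant, they fail to do so on some smooth coercive function. At the stepsize $(1-\beta)/(16L)$, the largest admissible $L|\rho|$ therefore has order $(1-\beta)^{1/4}$. When $L|\rho|$ and $\sqrt{L\tau}/(L\rho)^2$ tend to zero, we find the threshold with its exact constant for every fixed curvature range $[\mu,L]$ with $-L\le\mu<L$. The extremal examples are cycles with two frequencies. They are approached from rest in dimension five and exist in every class of strongly convex functions with condition number greater than one.}

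\section{Introduction}

We consider the unconstrained problem
\begin{equation}
\text{minimize}\quad f(x)\quad\text{subject to }x\in\R^n,
\end{equation}
where $f$ is bounded from below and has an $L$-Lipschitz gradient. Two well-known methods for this problem replace the gradient by
\begin{equation}\label{field}
G(x):=\nabla f\big(x+\rho\nabla f(x)\big).
\end{equation}
The choice $\rho<0$ gives Korpelevich's extragradient method \cite{Kor}. The choice $\rho>0$ gives sharpness-aware minimization (SAM) \cite{Foret} in its unnormalized form \cite{AF}.

Khanh, Mordukhovich, and Tran \cite{KMT} equipped both methods with momentum. They analyzed the resulting algorithms EGm and SAMm as instances of their inexact gradient descent method with momentum (IGDm), with a relative error level $\nu\ge L|\rho|/(1-L|\rho|)$. For constant momentum $\beta$, extrapolation coefficient $\gamma$, and stepsize $\tau$, the assumption of \cite[Theorems~4.1 and 4.3]{KMT} is
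\begin{equation}\label{old}
\max\big\{L\tau,\;2L\tau|\beta-\gamma|+(L\tau+1)\beta^2\big\}<1-\nu .
\end{equation}
Under it, the gradients tend to zero, and the iterates converge if a Polyak-\L ojasiewicz-Kurdyka (PLK) condition holds at an accumulation point. As $\beta\to1$, assumption \eqref{old} forces both $L\tau$ and $L|\rho|$ to be $\mathcal O(1-\beta)$. We ask which of these restrictions belong to the methods and which come from the reduction to IGDm.

We answer this for constant parameters with $\gamma\in[0,1]$, which includes the momenta of Polyak ($\gamma=0$) and Nesterov ($\gamma=\beta$). Let $\F_{\mu,L}$ be the class of functions that are bounded from below and have curvature between $\mu$ and $L$. The general nonconvex case is $\mu=-L$. Put
\begin{equation}\label{Theta}
\Omega:=(L\rho)^2\sqrt{L\tau},\qquad\Theta:=L\tau+\Omega,
\end{equation}
and define, with $z_+:=\max\{z,0\}$,
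\begin{equation}\label{constants}
\kappa:=\max_{\pi/2\le u\le\pi}\frac{\sin(u-\sin u)}{1-\cos u},\qquad
K(z):=\kappa\,\frac{1-z}{2}\max_{z_+\le\lambda\le1}\sqrt{\lambda(1-\lambda)(\lambda-z)} .
\end{equation}
Numerically, $\kappa\approx0.628$, $K(-1)\approx0.390$, and $K(0)\approx0.121$. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Class&Range&Condition&Behavior&Result\\\midrule
$\F_{-L,L}$&$L|\rho|<1$&$1-\beta\ge8\Theta$&convergence&Theorem~\ref{conv}\\
&&$1-\beta\le c_0\Theta$&cycle&Theorem~\ref{cyc}\\\midrule
$\F_{\mu,L}$&$0<L|\rho|\le\delta$ and&$1-\beta\ge(1+\varepsilon)K(\mu/L)\Omega$&convergence&Theorem~\ref{sharpconv}\\
&$\sqrt{L\tau}\le\delta(L\rho)^2$&$1-\beta\le(1-\varepsilon)K(\mu/L)\Omega$&cycle&Theorem~\ref{sharpcyc}\\
\bottomrule
\end{tabular}
\caption{Thresholds for SAMm and EGm, in the sense of Definition~\ref{def}. The constant $c_0>0$ is absolute, and $\delta>0$ depends only on $\mu/L$ and $\varepsilon\in(0,1)$.}\label{tab}
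\end{table}

In the nonconvex class, the stepsize restriction in \eqref{old} thus has the right order. At stepsizes of that order, $L|\rho|$ can be raised from order $1-\beta$ to order $(1-\beta)^{1/4}$, and no further. The reason is that $G$ differs from $\nabla f$ by a relative error of order $L|\rho|$, but from another gradient field only by one of order $(L\rho)^2$. We compute the largest amount of energy that this remainder can feed into the iterates. The maximum is approached when a slow rotation of the iterates carries a small and much faster rotation of the gradients. This can happen for strongly convex functions, although not for quadratic ones.

We now compare these results with earlier work. Without momentum, convergence of unnormalized SAM is known under $L\rho<1$; see \cite{AF,KLMT} and the recent paper \cite{AL}. It is also known that, to first order in $\rho$, the method follows the gradient of $f+\frac\rho2\norm{\nabla f}^2$; see, e.g., \cite{Comp}. Our modified objective is a version of this observation that needs no second derivatives. Momentum methods under arbitrary relative errors were studied in \cite{LRP,Gannot} by inequalities between different iterates and by frequency-domain tests, and we use both ideas. Such errors are more harmful than those produced by \eqref{field}; see Remark~\ref{rem}. For the exact heavy-ball method, cycles were found in \cite{LRP,GTD}, and a spectral criterion for convergence was recently given in \cite{PT}. We take from \cite{GTD} the idea of placing the iterates at roots of unity. These works do not treat the field \eqref{field}. To our knowledge, the threshold $\Omega$, its constant, and the cycles attaining it are new.

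Section~\ref{prelim} collects the auxiliary results. Section~\ref{upper} proves the convergence theorems, and Section~\ref{lower} constructs the matching cycles. Section~\ref{conc} lists the questions that remain open.

\section{Preliminaries and Auxiliary Results}\label{prelim}

The norm $\norm\cdot$ is Euclidean, and $\norm\cdot_2$ is the norm of $L^2(\R;\R^n)$. We identify $\mathbb C$ with $\R^2$, so that $\ip{z,z'}=\re(z\bar z')$. Given $-L\le\mu<L$, put $c:=(L+\mu)/2$ and $r:=(L-\mu)/2$. The class $\F_{\mu,L}$ consists of the differentiable functions $f\colon\R^n\to\R$, in any dimension, that are bounded from below and satisfy
\begin{equation}\label{class}
\norm{\nabla f(x)-\nabla f(y)-c(x-y)}\le r\norm{x-y}\quad\text{for all }x,y\in\R^n.
\end{equation}
Inequality \eqref{class} is equivalent to the convexity of both $f-\frac\mu2\norm\cdot^2$ and $\frac L2\norm\cdot^2-f$. It implies that $\nabla f$ is $L$-Lipschitz. We freely use the descent lemma and its consequence $\norm{\nabla f}^2\le2L(f-\inf f)$.

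\begin{Definition}
The function $f$ satisfies the \emph{PLK condition} at $\bar x$ if there is a continuous concave function $\varphi$ on some interval $[0,s_0)$, smooth on $(0,s_0)$ with $\varphi'>0$ and $\varphi(0)=0$, such that
\[
\varphi'\big(f(x)-f(\bar x)\big)\norm{\nabla f(x)}\ge1
\]
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<s_0$. The condition has \emph{exponent} $q\in[0,1)$ if $\varphi(s)$ is a multiple of $s^{1-q}$.
\end{Definition}

Our examples rely on the extension theorem of Wells \cite{Wells} and Le Gruyer \cite{LG}; see also \cite{ALM}.

\begin{Proposition}\label{wells}
Let $r>0$, and let $\mathcal T$ be a possibly infinite set of triples $(X,\phi,P)\in\R^n\times\R\times\R^n$, any two of which satisfy
\begin{equation}\label{interp}
4r\,\big|\phi'-\phi-\tfrac12\ip{P+P',X'-X}\big|\le r^2\norm{X'-X}^2-\norm{P'-P}^2.
\end{equation}
Then some function on $\R^n$ with an $r$-Lipschitz gradient has value $\phi$ and gradient $P$ at $X$ for every triple in $\mathcal T$.
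\end{Proposition}

We call the absolute value in \eqref{interp} the \emph{defect} of the pair, and the right-hand side its \emph{margin}.

Next we describe the extremal problem behind $\kappa$. The quotient in \eqref{constants} has derivative $\sin1-\cos1>0$ at $u=\pi/2$, is positive there, and vanishes at $u=\pi$. It therefore has a maximizer $u_*\in(\pi/2,\pi)$. Put
\[
\theta_*:=1-\cos u_*>1,\qquad\psi_*:=u_*-\sin u_*,\qquad s_*:=\frac{\sin u_*}{\theta_*}=\cot\frac{u_*}2 .
\]
The stationarity condition reads $\theta_*^2\cos\psi_*=\sin\psi_*\sin u_*$. Consequently,
\begin{equation}\label{ident}
e^{\ii\psi_*}=\kappa(s_*+\ii\theta_*),\qquad\theta_*s_*+\psi_*=u_*,\qquad s_*\sin u_*=2-\theta_*,\qquad1+s_*^2=2/\theta_* .
\end{equation}

\begin{Lemma}\label{key}
{\bf(i)} For all $t\in\R$, we have $|e^{\ii(\theta_*t\pm\psi_*)}-1|\le\theta_*\sqrt{1+t^2}$.

{\bf(ii)} Let $A,B>0$, and let $\xi,\eta\colon\R\to\R^n$ be locally Lipschitz with $\eta-\xi\in L^2$. Suppose that $\norm{\dot\xi}_2\le B$, $\norm{\dot\eta}_2\le B$, and
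\[
\norm{\eta(\cdot+s)-\xi}_2^2\le A^2+B^2s^2\quad\text{for }s=\pm s_*A/B.
\]
Then $\big|\int_\R\ip{\eta-\xi,\dot\xi}\,dt\big|\le\kappa AB$.
\end{Lemma}

\begin{proof}
To prove (i), it suffices to treat the plus sign. The left-hand side is $2|\sin z|$ with $z:=(\theta_*t+\psi_*)/2$. If $z<0$, reflecting $t$ about $-\psi_*/\theta_*$ changes the sign of $z$ and does not increase $|t|$. So assume that $z\ge0$, and put $\chi:=u_*/2$. The tangent to the sine at $\chi$ majorizes $|\sin z|$ on $[0,\pi]$ by concavity, and it is at least one for $z\ge\pi/2$. Since $\theta_*=2\sin^2\chi$ and $z-\chi=\theta_*(t-s_*)/2$, we obtain
\[
\frac{2|\sin z|}{\theta_*}\le\frac1{\sin\chi}+(t-s_*)\cos\chi=\sin\chi+t\cos\chi\le\sqrt{1+t^2}.
\]

To prove (ii), replace $\xi(t)$ by $\xi(At/B)/\sqrt{AB}$, and do the same with $\eta$. This reduces the assertion to $A=B=1$. Reversing time changes the sign of the integral, so an upper bound suffices. Put $M:=\kappa/2$ and $\alpha:=M(1-1/\theta_*)>0$. By \eqref{ident}, $M(1+s_*^2)+2\alpha=\kappa$. It is thus enough to show that
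\begin{equation}\label{dual}
\int_\R\ip{\eta-\xi,\dot\xi}\,dt\le M\norm{\eta(\cdot+s_*)-\xi}_2^2+\alpha\big(\norm{\dot\xi}_2^2+\norm{\dot\eta}_2^2\big).
\end{equation}
Write the unitary Fourier transforms of $\dot\xi$ and $\dot\eta$ as $\ii\theta\hat\xi(\theta)$ and $\ii\theta\hat\eta(\theta)$. Then $\eta(\cdot+s)-\xi$ has transform $e^{\ii\theta s}\hat\eta-\hat\xi$. By Plancherel's theorem, the right-hand side of \eqref{dual} minus the left-hand side is the integral of
\[
(M+\alpha\theta^2)\big(\norm{\hat\xi}^2+\norm{\hat\eta}^2\big)-2\re\big[(Me^{\ii\theta s_*}-\ii\theta/2)\,\hat\eta\cdot\overline{\hat\xi}\,\big].
\]
This is nonnegative if $|C(\theta)|\le M+\alpha\theta^2$, where $C(\theta):=e^{\ii\psi_*}(Me^{\ii\theta s_*}-\ii\theta/2)$. From \eqref{ident} we get
\[
C(\theta_*)=M(1-\theta_*+\theta_*^2)=M+\alpha\theta_*^2,\qquad\re C'(\theta_*)=\kappa(\theta_*-1)=2\alpha\theta_* .
\]
Hence the function
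\[
H(\theta):=\frac{(M+\alpha\theta^2)^2-|C(\theta)|^2}{\theta^2}=M\frac{\sin(s_*\theta)}\theta+\alpha^2\theta^2+2\alpha M-\frac14
\]
vanishes at $\theta_*$ together with its derivative. In the variable $X=s_*^2\theta^2$, it is therefore $Ms_*$ times the difference between $S(X):=\sin\sqrt X/\sqrt X$ and the tangent to $S$ at $X_*:=\sin^2u_*<1$.

The Taylor series of $S''$ alternates, and the ratios of its consecutive terms are at most $X/14$ in modulus. Thus $0\le S''\le1/60$ on $[0,14]$, and $S$ lies above the tangent there. Moreover, $S'(X_*)\le-\frac16+\frac1{60}=-\frac3{20}$. For $X\ge14$, the tangent is then at most $1-\frac{39}{20}<-14^{-1/2}\le S(X)$. We conclude that $H\ge0$, which proves \eqref{dual}.
\end{proof}

\section{Convergence of SAMm and EGm}\label{upper}

We first state the algorithm and derive its basic estimates. We then prove a convergence theorem for all $L|\rho|<1$ and sharpen it in the range where $\Omega$ dominates $L\tau$.

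\subsection{The Algorithm and Some Properties}

The following scheme contains SAMm ($\rho=\tau_2$) and EGm ($\rho=-\tau_2$) from \cite{KMT} with constant coefficients.

\begin{Algorithm}[SAMm and EGm]\label{alg}
Choose $x^0,x^1\in\R^n$, $\beta\in[0,1)$, $\gamma\in[0,1]$, $\tau>0$, and $\rho\in(-1/L,1/L)$. For $k\ge1$, update
\begin{equation}\label{update}
x^k_\ex:=x^k+\gamma(x^k-x^{k-1}),\qquad x^{k+1}:=x^k+\beta(x^k-x^{k-1})-\tau G(x^k_\ex).
\end{equation}
\end{Algorithm}

These parameter ranges are assumed from now on. The bound $L|\rho|<1$ cannot be dropped in $\F_{-L,L}$: if $f(x)=-x^2/(2\rho)$ on $[-1,1]$, then $G$ vanishes on that interval.

\begin{Definition}\label{def}
The parameters of Algorithm~\ref{alg} are \emph{convergent on} $\F_{\mu,L}$ if the following assertions hold for every $f\in\F_{\mu,L}$ and all $x^0,x^1$:
\begin{itemize}
\item[\bf(i)] The series $\sum_k\norm{x^{k+1}-x^k}^2$ and $\sum_k\norm{\nabla f(x^k)}^2$ converge.
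\item[\bf(ii)] If the PLK condition holds at an accumulation point $\bar x$ of $\{x^k\}$, then $x^k\to\bar x$.
\item[\bf(iii)] If this condition has exponent $q$, then the convergence is linear for $q\le1/2$, and $\norm{x^k-\bar x}=\mathcal O\big(k^{-\frac{1-q}{2q-1}}\big)$ for $q>1/2$.
\end{itemize}
The parameters \emph{admit a cycle in} $\F_{\mu,L}$ if there are a coercive $\mathcal C^\infty$ function $f\in\F_{\mu,L}$ of at most five variables and a starting point $x^0=x^1$ such that $\{x^k\}$ is asymptotic to a nonconstant periodic sequence and $\liminf_k\norm{\nabla f(x^k)}>0$.
\end{Definition}

The rates for gradients and values in \cite[Theorem~3.5]{KMT} follow from (iii) because $\nabla f$ is Lipschitz. Convergent parameters therefore give all the conclusions of that theorem, while a cycle violates the first one.

Replacing $(f,\mu,\tau,\rho)$ by $(f/L,\mu/L,L\tau,L\rho)$ leaves the iterates unchanged, so \emph{we take $L=1$ in all proofs}. In this section we also take $\inf f=0$. Put
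\begin{gather*}
a:=1-\beta,\quad h:=\sqrt\tau,\quad v^k:=(x^k-x^{k-1})/h,\\
f_k:=f(x^k),\quad g^k:=\nabla f(x^k),\quad G^k:=G(x^k),\quad m_k:=\norm{v^k}+\norm{g^k}.
\end{gather*}
The field $G$ is $2$-Lipschitz and satisfies $\norm{G-\nabla f}\le|\rho|\norm{\nabla f}$. Thus \eqref{update} becomes
\begin{equation}\label{rec}
v^{k+1}=\beta v^k-h(G^k+e^k),\qquad\norm{e^k}\le2h\norm{v^k}.
\end{equation}
Define the modified objective $U(x):=f(x+\rho\nabla f(x))-\frac\rho2\norm{\nabla f(x)}^2$ and the quantities
\begin{gather*}
E_k:=U(x^k)+\Big(\frac\beta2+\tau\Big)\norm{v^k}^2,\qquad Q_k:=\beta\ip{g^k,v^k}+\frac ahf_k,\\
V_k:=E_k+\rho^2Q_k+\frac{\rho^2h}2\norm{v^k}^2,\qquad W_k:=\ip{G^k-g^k,g^{k+1}-g^k}.
\end{gather*}
The mixed term in $Q_k$ is a classical device for second-order gradient systems \cite{HJ}.

\begin{Proposition}\label{basic}
With the above normalization, the following hold.

{\bf(i)} $|U-f|\le\norm{\nabla f}^2$ and $U\ge\frac38\norm{\nabla f}^2$.

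{\bf(ii)} For all $k\ge1$,
\begin{align}
E_{k+1}-E_k&\le-\big(a-\tfrac92\tau\big)\norm{v^{k+1}}^2+\rho W_k,\label{energy}\\
Q_{k+1}-Q_k&\le-h(1-|\rho|)\norm{g^k}^2+2\tau\norm{g^k}\norm{v^k}+\beta\ip{g^{k+1}-g^k,v^{k+1}}+\tfrac{ah}2\norm{v^{k+1}}^2.\label{virial}
\end{align}

{\bf(iii)} If $|\rho|\le1/2$ and $\tau\le1/8$, then $V_k\ge E_k/2\ge0$, $|V_k-(1+\rho^2a/h)f_k|\le m_k^2$, and
\begin{equation}\label{lyap}
V_{k+1}-V_k\le-\big(a-\tfrac92\tau-\tfrac52\rho^2h\big)\norm{v^{k+1}}^2.
\end{equation}
\end{Proposition}

\begin{proof}
The descent lemma gives $\big|U-f-\frac\rho2\norm{\nabla f}^2\big|\le\frac{\rho^2}2\norm{\nabla f}^2$. This yields the first bound in (i), as well as $U\ge f\ge\frac12\norm{\nabla f}^2$ for $\rho\ge0$. For $\rho<0$, we have
\[
2U\ge\norm G^2+|\rho|\norm{\nabla f}^2\ge\big((1-|\rho|)^2+|\rho|\big)\norm{\nabla f}^2\ge\tfrac34\norm{\nabla f}^2.
\]

To prove (ii), apply the descent lemma between $x^k+\rho g^k$ and $x^{k+1}+\rho g^{k+1}$, and expand $\norm{g^{k+1}}^2$ around $g^k$. Since $\norm{g^{k+1}-g^k}\le h\norm{v^{k+1}}$, we get
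\[
U(x^{k+1})-U(x^k)\le h\ip{G^k,v^{k+1}}+\rho W_k+\tfrac52\tau\norm{v^{k+1}}^2.
\]
By \eqref{rec}, $h\ip{G^k,v^{k+1}}\le(\frac\beta2+\tau)(\norm{v^k}^2+\norm{v^{k+1}}^2)-\norm{v^{k+1}}^2$, and \eqref{energy} follows. The descent lemma also gives
\[
Q_{k+1}-Q_k\le\ip{g^k,v^{k+1}-\beta v^k}+\beta\ip{g^{k+1}-g^k,v^{k+1}}+\tfrac{ah}2\norm{v^{k+1}}^2.
\]
Together with \eqref{rec} and $\ip{g^k,G^k}\ge(1-|\rho|)\norm{g^k}^2$, this proves \eqref{virial}.

In the setting of (iii), we have $E_k/2\ge\frac3{16}\norm{g^k}^2+\frac\beta4\norm{v^k}^2\ge\frac\beta4\norm{g^k}\norm{v^k}\ge-\rho^2Q_k$, so $V_k\ge E_k/2$. The second bound follows from (i). Finally, \eqref{virial} and Young's inequality give
\[
Q_{k+1}-Q_k\le h\big(-\tfrac14\norm{g^k}^2+\tfrac12\norm{v^k}^2+\norm{v^{k+1}}^2\big),
\]
while $|\rho W_k|\le\rho^2h\norm{g^k}\norm{v^{k+1}}\le\rho^2h\big(\frac14\norm{g^k}^2+\norm{v^{k+1}}^2\big)$. Combining these with \eqref{energy} proves \eqref{lyap}.
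\end{proof}

The next proposition adapts the standard finite-length argument \cite{AB}. It uses a bound on tail sums in place of a decreasing Lyapunov function.

\begin{Proposition}\label{tail}
Suppose that $\sum_k\norm{v^k}^2<\infty$. Then $\sum_k\norm{g^k}^2<\infty$, and $f_k$ has a limit $f_\infty$. If, for some $C>0$ and all large $j$,
\begin{equation}\label{tailineq}
\sum_{k>j}\norm{v^k}^2\le C\big((f_j-f_\infty)_++m_j^2\big),
\end{equation}
then assertions {\rm(i)--(iii)} of Definition~{\rm\ref{def}} hold for $\{x^k\}$.
\end{Proposition}

\begin{proof}
Put $D_k:=(\norm{v^k}^2+\norm{v^{k+1}}^2)^{1/2}$ and $S_j:=\sum_{k\ge j}D_k^2$. By \eqref{rec} and $\norm{G^k}\ge(1-|\rho|)\norm{g^k}$, we have $\norm{g^k}=\mathcal O(D_k)$. Hence $|f_{k+1}-f_k|=\mathcal O(D_k^2)$, and the first assertions follow. After enlarging $C$, we have
\[
\norm{g^j}\le CD_j\quad\text{and}\quad S_j\le C(f_j-f_\infty)_++CD_j^2\quad\text{for large }j.
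\]
We may assume that all $S_j$ are positive, since otherwise the iterates are eventually constant.

Let the PLK condition hold at an accumulation point $\bar x$, and note that $f(\bar x)=f_\infty$. For large $j$, either $S_j\le2CD_j^2$ or $f_j-f_\infty>S_j/(2C)$. If $x^j$ is near $\bar x$, the second alternative gives $C\varphi'(S_j/(2C))D_j\ge1$. In both cases, $\Phi'(S_j)D_j\ge1$ for the concave function $\Phi(s):=\sqrt{8Cs}+2C^2\varphi(s/(2C))$. Therefore,
\[
\norm{x^{j+1}-x^j}\le hD_j\le h\,\Phi'(S_j)D_j^2\le h\big(\Phi(S_j)-\Phi(S_{j+1})\big).
\]
Start at an index for which $\norm{x^j-\bar x}+h\Phi(S_j)$ is small. By induction, the iterates stay near $\bar x$ and converge to it, with $\norm{x^j-\bar x}\le h\Phi(S_j)$.

If the exponent is $q$, put $\bar q:=\max\{q,1/2\}$. Then $\Phi(s)=\mathcal O(s^{1-\bar q})$, and $S_j-S_{j+1}\ge c_1S_j^{2\bar q}$ for some $c_1>0$ and all large $j$. For $\bar q=1/2$, the decay is linear. Otherwise, convexity gives $S_{j+1}^{1-2q}-S_j^{1-2q}\ge(2q-1)c_1$, which yields the stated rate.
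\end{proof}

\subsection{Convergence Analysis}

\begin{Theorem}\label{conv}
If $L|\rho|<1$ and $1-\beta\ge8\Theta$, then the parameters of Algorithm~{\rm\ref{alg}} are convergent on $\F_{-L,L}$.
\end{Theorem}

\begin{proof}
The assumption reads $a\ge8(\tau+\rho^2h)$, so $\tau\le1/8$. If $|\rho|\le1/2$, then \eqref{lyap} gives $V_{k+1}-V_k\le-\frac a4\norm{v^{k+1}}^2$. Summing this and using the other two bounds of Proposition~\ref{basic}(iii) verifies the assumptions of Proposition~\ref{tail}.

If $|\rho|>1/2$, then $a\ge2h$ and $\tau/a\le a/4$. We use the familiar shifted points $z^k:=x^k+(\beta h/a)v^k$; see \cite{GFJ}. With $\widetilde G^k:=G(x^k_\ex)$, we have
\[
z^{k+1}=z^k-\frac\tau a\widetilde G^k,\qquad\norm{z^k-x^k_\ex}\le\tfrac12\norm{v^k},\qquad\ip{\nabla f(x^k_\ex),\widetilde G^k}\ge\tfrac12\norm{\widetilde G^k}^2,
\]
where the last bound comes from $\norm{G-\nabla f}\le\norm{\nabla f}$. The descent lemma yields
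\[
f(z^{k+1})-f(z^k)\le\frac\tau a\Big(-\tfrac38\norm{\widetilde G^k}^2+\tfrac12\norm{v^k}\norm{\widetilde G^k}\Big)\le\frac\tau a\Big(-\tfrac14\norm{\widetilde G^k}^2+\tfrac12\norm{v^k}^2\Big).
\]
By convexity, $\norm{v^{k+1}}^2\le\beta\norm{v^k}^2+\frac\tau a\norm{\widetilde G^k}^2$. Thus the nonnegative quantity $f(z^k)+\frac14\norm{v^k}^2$ decreases by at least $\frac a8\norm{v^k}^2$ at step $k$. It differs from $f_k$ by at most $m_k^2$, so Proposition~\ref{tail} applies again.
\end{proof}

To obtain the exact constant, we also compare gradients that are computed many iterations apart. We work in the range
\begin{equation}\label{range}
0<L|\rho|\le\delta,\qquad\sqrt{L\tau}\le\delta(L\rho)^2 .
\end{equation}
In the proofs of Theorems~\ref{sharpconv} and \ref{sharpcyc}, we write $K:=K(\mu)$. There the constants in $\mathcal O(\cdot)$ depend only on $\mu$ and $\varepsilon$, and $o(1)$ tends to zero with $\delta$, uniformly in all other data. In particular, $h=o(\rho^2)$.

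\begin{Theorem}\label{sharpconv}
Let $-L\le\mu<L$ and $\varepsilon\in(0,1)$. There is $\delta>0$, depending only on $\mu/L$ and $\varepsilon$, such that the parameters of Algorithm~{\rm\ref{alg}} are convergent on $\F_{\mu,L}$ whenever \eqref{range} holds and
\[
1-\beta\ge(1+\varepsilon)K(\mu/L)\,\Omega .
\]
\end{Theorem}

\begin{proof}
By Theorem~\ref{conv}, we may assume that $a\le16\rho^2h$. For $j<l$, put $T_{jl}:=h\sum_{k=j}^{l-1}\norm{v^{k+1}}^2$.

\begin{Claim}
Let $\delta$ be small, $jh\ge1$, and $T:=T_{jl}>0$. If
\begin{equation}\label{ends}
|f_j-f_l|+m_j^2+m_l^2\le|\rho|^{3/2}T,
\end{equation}
then $E_l-E_j\le-\frac\varepsilon2K\rho^2T$.
\end{Claim}

We prove the claim in four steps.

\smallskip\noindent\emph{Step 1: Interpolation in time.} Let $x(t)$ be piecewise affine with $x(kh)=x^k$. Put $v:=\dot x$ and $g(t):=\nabla f(x(t))$, and write $G$ for $G(x(t))$. Let $m(t):=m_k$ on $[kh,(k+1)h)$. By \eqref{rec}, one iteration changes $(v^k,g^k)$ by $\mathcal O(hm_k)$. Hence, for $t\in I:=[jh,lh]$ and $|t'-t|\le1/2$,
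\begin{equation}\label{slow}
\begin{gathered}
\norm{v(t')}+\norm{g(t')}=\mathcal O(m(t)),\\
\norm{v(t')-v(t)}+\norm{g(t')-g(t)}=\mathcal O\big((|t'-t|+h)m(t)\big).
\end{gathered}
\end{equation}
Denote by $(\cdot,\cdot)_I$ and $\norm\cdot_I$ the inner product and norm of $L^2(I,dt/T)$. Then $\norm v_I=1$. By \eqref{class}, the mean curvature $\lambda:=(\dot g,v)_I$ lies in $[\mu,1]$.

\smallskip\noindent\emph{Step 2: Averages.} Sum \eqref{virial} over $j\le k<l$. We have $\sum\ip{g^{k+1}-g^k,v^{k+1}}=\lambda T$, and \eqref{ends} gives $|Q_l-Q_j|=o(T)$. Using $2\tau\norm{g^k}\norm{v^k}\le\tau(\norm{g^k}^2+\norm{v^k}^2)$, we get $h\sum\norm{g^k}^2\le(\lambda+o(1))T$. Therefore,
\begin{equation}\label{gbound}
\norm g_I^2\le\lambda+o(1),\qquad\norm m_I=\mathcal O(1).
\end{equation}
Put $W:=(G-g,\dot g)_I$, so that $W=\mathcal O(|\rho|)$. The derivatives of $f(x(t))$, $\frac12\norm g^2$, and $U(x(t))$ are almost everywhere equal to $\ip{g,v}$, $\ip{g,\dot g}$, and $\ip{G,v}+\rho\ip{G-g,\dot g}$, respectively. Integrating them and using \eqref{ends} and Proposition~\ref{basic}(i), we obtain
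\begin{equation}\label{orth}
(g,v)_I=o(|\rho|),\qquad(g,\dot g)_I=o(|\rho|),\qquad(G,v)_I=o(|\rho|).
\end{equation}

\smallskip\noindent\emph{Step 3: Three norm estimates.} Put $b:=\lambda-c$, $y:=x+\rho g$, and
\[
\xi:=g-\lambda x,\qquad\eta:=G-c\rho g-\lambda x,\qquad\zeta:=\eta-\xi=G-(1+c\rho)g .
\]
Then $\nabla f(x)-cx=\xi+bx$ and $\nabla f(y)-cy=\eta+bx$. Thus \eqref{class} gives, almost everywhere,
\[
\norm\zeta\le r|\rho|\norm g,\qquad\norm{\dot\xi+bv}\le r\norm v,\qquad\norm{\dot\eta+bv}\le r(1+|\rho|)\norm v .
\]
The definition of $\lambda$ says that $(\dot\xi,v)_I=0$. With $\zeta^k:=\zeta(kh)$, summation by parts then gives
\[
T(\dot\eta,v)_I=T(\dot\zeta,v)_I=\ip{\zeta^l,v^l}-\ip{\zeta^j,v^j}-\sum_{k=j}^{l-1}\ip{\zeta^k,v^{k+1}-v^k}=\mathcal O(|\rho|T).
\]
It follows that
\begin{equation}\label{two}
\norm{\dot\xi}_I^2\le r^2-b^2,\qquad\norm{\dot\eta}_I^2\le r^2-b^2+o(1).
\end{equation}
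Now let $s=\mathcal O(|\rho|)$ and $\Delta_s:=\eta(\cdot+s)-\xi$. Applying \eqref{class} to the points $y(t+s)$ and $x(t)$ and using \eqref{slow}, we get
\begin{equation}\label{lag}
\norm{\Delta_s+bsv}\le r\norm{sv+\rho g}+\mathcal O(\rho^2m)\quad\text{on }I.
\end{equation}
For $|\sigma|\le|s|$, we have
\[
(\dot\eta(\cdot+\sigma),v)_I=(\dot\eta(\cdot+\sigma),v(\cdot+\sigma))_I+o(1)=(\dot\eta,v)_I+o(1)=o(1).
\]
The first equality uses \eqref{slow} and \eqref{gbound}. The second holds because shifting $I$ changes the average by $\mathcal O(|\rho|(m_j^2+m_l^2)/T)$. Since $(\zeta,v)_I=o(|\rho|)$ by \eqref{orth}, we deduce that
\[
(\Delta_s,v)_I=(\zeta,v)_I+\int_0^s(\dot\eta(\cdot+\sigma),v)_I\,d\sigma=o(|\rho|).
\]
Squaring and integrating \eqref{lag}, with the help of \eqref{gbound} and \eqref{orth}, now yields
\begin{equation}\label{three}
\norm{\Delta_s}_I^2\le r^2\lambda\rho^2+(r^2-b^2)s^2+o(\rho^2).
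\end{equation}

\smallskip\noindent\emph{Step 4: The energy balance.} Note that $r^2-b^2=(1-\lambda)(\lambda-\mu)$. By \eqref{constants}, there is $\varepsilon'>0$, depending only on $\mu$ and $\varepsilon$, such that
\[
A:=|\rho|\sqrt{r^2\lambda_++\varepsilon'}\quad\text{and}\quad B:=\sqrt{r^2-b^2+\varepsilon'}
\]
satisfy $\kappa AB\le(1+\varepsilon/4)K|\rho|$ for every $\lambda\in[\mu,1]$. The lags $s=\pm s_*A/B$ are $\mathcal O(|\rho|)$.

Redefine the functions outside $I$ as follows. Keep $\xi$ at its endpoint values, let $\zeta$ decay linearly to zero over intervals of length $|\rho|$, and put $\eta:=\xi+\zeta$. Outside intervals of length $\mathcal O(|\rho|)$ around the endpoints, the new $\dot\xi$, $\dot\eta$, and $\Delta_s$ agree with the old ones on $I$ and vanish off $I$. On those intervals, the derivatives are $\mathcal O(m_j+m_l)$ and $\Delta_s=\mathcal O(|\rho|(m_j+m_l))$. By \eqref{ends}, \eqref{two}, and \eqref{three}, Lemma~\ref{key}(ii) applies to $\xi/\sqrt T$ and $\eta/\sqrt T$ when $\delta$ is small. It gives $|(\zeta,\dot\xi)_I|\le\kappa AB$. By \eqref{orth},
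\[
|W|=\big|(\zeta,\dot\xi)_I+\lambda(\zeta,v)_I+c\rho(g,\dot g)_I\big|\le\big(1+\varepsilon/4+o(1)\big)K|\rho|.
\]
Since $G-g$ varies by $\mathcal O(h\norm{v^{k+1}})$ during step $k$, we have $\sum_{k=j}^{l-1}W_k=(W+\mathcal O(h))T$. Summing \eqref{energy}, we arrive at
\[
\frac{E_l-E_j}T\le-\frac ah+|\rho W|+\mathcal O(h)\le\Big(-\frac{3\varepsilon}4+o(1)\Big)K\rho^2,
\]
which proves the claim.

\smallskip
It remains to verify the assumptions of Proposition~\ref{tail}. Fix $j\ge1/h$. By \eqref{lyap} and $h\le\rho^2$,
\begin{equation}\label{growth}
V_l-V_j\le7\rho^2T_{jl}.
\end{equation}
Proposition~\ref{basic} and $\beta\ge1/2$ give $f_l+m_l^2=\mathcal O(E_l)=\mathcal O(V_l)$. If $T_{jl}\to\infty$, then \eqref{ends} holds for large $l$, and the claim gives $E_l\to-\infty$. This is impossible, so $T:=\lim_lT_{jl}$ is finite. In particular, $m_l\to0$ and $f_l\to f_\infty$.

Put $R_j:=(f_j-f_\infty)_++m_j^2$. If $\rho^2T\le R_j$, then \eqref{tailineq} holds at $j$ with $C=1/(\rho^2h)$. Suppose that $R_j<\rho^2T$. Letting $l\to\infty$ in \eqref{growth} gives $(f_\infty-f_j)_+\le m_j^2+7\rho^2T$, so \eqref{ends} again holds for large $l$. The claim yields $\frac\varepsilon2K\rho^2T\le E_j-f_\infty\le R_j$. Thus \eqref{tailineq} holds with a constant independent of $j$.
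\end{proof}

\section{Cycles of SAMm and EGm}\label{lower}

We show that Theorem~\ref{sharpconv} has the exact constant and that Theorem~\ref{conv} has the exact order.

\subsection{From Finite Data to Smooth Objectives}

The algorithms in \cite{KMT} start at rest, whereas our periodic orbits never stop. The next proposition removes this difference at the cost of one extra variable.

\begin{Proposition}\label{real}
Let $L=1$ and $\tau\mu_+<1/3$. Let $\{x^k\}$ be a nonconstant periodic sequence in $\R^n$ with $n\le4$, and let $\mathcal T$ be a finite set of triples $(X,\phi,P)$ with $P+cX\ne0$. Assume that:

{\bf(a)} Any two distinct triples in $\mathcal T$ satisfy \eqref{interp} strictly.

{\bf(b)} The sequence satisfies \eqref{update} for every differentiable $f$ with $\nabla f(X)=P+cX$ on $\mathcal T$.

\noindent Then the parameters admit a cycle in $\F_{\mu,1}$.
\end{Proposition}

\begin{proof}
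Take $\lambda_0$ with $\mu_+<\lambda_0<\min\{1,1/(3\tau)\}$, and put $\vartheta:=1+\rho\lambda_0$ and $\sigma:=\tau\lambda_0\vartheta\in(0,2/3)$. Run Algorithm~\ref{alg} on the scalar function $\lambda_0z^2/2$ from $z^0=z^1=1$. The characteristic polynomial
\begin{equation}\label{char}
X^2-\big(1+\beta-\sigma(1+\gamma)\big)X+\beta-\sigma\gamma
\end{equation}
is positive at $\pm1$, and its constant term lies in $(-1,1)$. Hence $z^k\to0$. Since $z^k_\ex$ is a polynomial of degree exactly $k-1$ in $\sigma$, all but countably many $\lambda_0$ give $z^k_\ex\notin\{1,\vartheta\}$ for every $k\ge2$. Fix such a $\lambda_0$. Then $\vartheta$ has an open neighborhood $J$, bounded away from zero, that contains no $z^k_\ex$ or $\vartheta z^k_\ex$ with $k\ge2$. If $\rho\ne0$, we also arrange that $1\notin J$.

By (a), inequality \eqref{interp} remains true with some $r'\in(|\lambda_0-c|,r)$ in place of $r$. Add to $\mathcal T$ the values and gradients of $\frac12(\lambda_0-c)\norm X^2$ at all points outside a large ball. Two new triples have zero defect and nonnegative margin. A new and an old triple have defect $\mathcal O(\norm X)$ and margin $(r'^2-(\lambda_0-c)^2)\norm X^2+\mathcal O(\norm X)$. Proposition~\ref{wells} therefore gives an interpolant with an $r'$-Lipschitz gradient.

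Mollify this interpolant and add $\frac c2\norm\cdot^2$. The errors in the finitely many original gradients are arbitrarily small. Correct them by adding linear functions multiplied by fixed cutoffs with disjoint supports. In the same way, make the gradient nonzero at each $x^k$ that is not a data point. The corrections are arbitrarily small in $\mathcal C^2$. We obtain a coercive $\mathcal C^\infty$ function $f$ that generates $\{x^k\}$, has $\nabla f(x^k)\ne0$ for all $k$, and satisfies \eqref{class} with a constant smaller than $r$.

Finally, let $\chi\in\mathcal C_c^\infty(\R^n\times J)$ equal one near $(0,\vartheta)$, and put
\[
u:=\frac{x^1-x^2}\tau-G(x^1),\qquad F(x,z):=f(x)+\frac{\lambda_0}2z^2+\chi\Big(\frac xZ,\frac zZ\Big)\ip{u,x}.
\]
The last term has compact support, and its Hessian is $\mathcal O(1/Z)$. Thus $F$ is coercive and belongs to $\F_{\mu,1}$ for large $Z$. Start the algorithm for $F$ at rest at $(x^1,Z)$. For large $Z$, the last term adds exactly $(u,0)$ to the first search direction, so the next iterate is $(x^2,Zz^2)$. By the choice of $J$, this term affects no later gradient evaluation. The iterates are therefore $(x^k,Zz^k)$ for all $k\ge1$, and they have the required properties.
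\end{proof}

Our periodic sequences are rotations. A complex coordinate $x^k=e^{\ii k\omega}x^0$ satisfies \eqref{update} exactly when the corresponding coordinate of $G(x^k_\ex)$ is $\Lambda(\omega)x^k_\ex$, where
\begin{equation}\label{Lambda}
\Lambda(\omega):=\frac{2-2\cos\omega-a(1-e^{-\ii\omega})}{\tau\big(1+\gamma(1-e^{-\ii\omega})\big)} .
\end{equation}
Here $x^k_\ex=(1+\gamma(1-e^{-\ii\omega}))x^k$. This factor never vanishes, so we may prescribe $x^k_\ex$ instead of $x^k$.

\subsection{Cycles with Two Frequencies}

\begin{Theorem}\label{sharpcyc}
Let $-L\le\mu<L$ and $\varepsilon\in(0,1)$. There is $\delta>0$, depending only on $\mu/L$ and $\varepsilon$, such that the parameters of Algorithm~{\rm\ref{alg}} admit a cycle in $\F_{\mu,L}$ whenever \eqref{range} holds and
\[
1-\beta\le(1-\varepsilon)K(\mu/L)\,\Omega .
\]
\end{Theorem}

\begin{proof}
Let $\lambda\in(\mu_+,1)$ attain the maximum defining $K$. Put
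\[
b:=\lambda-c,\quad A:=r\lambda|\rho|,\quad B:=\sqrt{r^2-b^2},\quad\alpha:=\sqrt{1-\varepsilon/2},\quad N:=\Big\lfloor\frac{\theta_*B}A\Big\rfloor,\quad D:=\frac{\alpha A}{\theta_*}.
\]
Then $K=\kappa r\sqrt\lambda B$ and $ND\le\alpha B$. The integer $N$ has order $1/|\rho|$, and $D$ has order $|\rho|$. Choose $\omega=h\sqrt\lambda+\mathcal O(h^2)$ such that $2\pi/\omega$ is an integer. Since $a=\mathcal O(\rho^2h)$ and $N\omega=o(1)$, formula \eqref{Lambda} gives
\begin{equation}\label{Lexp}
\Lambda(\omega)=\lambda-\ii\sqrt\lambda\,\frac ah+\mathcal O(h),\qquad\Lambda(N\omega)=(1+o(1))\lambda N^2.
\end{equation}

\smallskip\noindent\emph{Step 1: The data.} We work in $\mathbb C^2$ with the rotations $R_t:=\operatorname{diag}(e^{\ii t},e^{\ii Nt})$. For $\sigma\in[-1,1]$, define $w,g,\Gamma,y\in\mathbb C^2$ by
\begin{align*}
\Gamma_2&:=D(\cos\psi_*+\ii\sigma\sin\psi_*),&w_2&:=\Gamma_2/\Lambda(N\omega),&g_2&:=D,\\
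\Gamma_1&:=\Lambda(\omega),&w_1&:=1,&g_1&:=\frac\lambda{1+c\rho}-\ii N\im(g_2\bar w_2),
\end{align*}
and $y:=w+\rho g$. We prescribe $\nabla f(R_tw)=R_tg$ and $\nabla f(R_ty)=R_t\Gamma$ for $t\in\omega\mathbb Z$. These gradients are nonzero, and they give $G(R_tw)=R_t\Gamma$. By \eqref{Lambda}, the points $x^k_\ex:=R_{k\omega}w$ then define a nonconstant periodic solution of \eqref{update}.

Put $p:=g-cw$ and $p'\!:=\Gamma-cy$. Let $\mathcal T$ consist of the triples
\[
(R_tw,\,0,\,R_tp)\quad\text{and}\quad\big(R_ty,\,\tfrac12\ip{p_1+p'_1,y_1-1},\,R_tp'\big),\qquad t\in\omega\mathbb Z .
\]
By Proposition~\ref{real}, it remains to choose $\sigma$ so that \eqref{interp} holds strictly. Uniformly in $\sigma$, we have
\begin{equation}\label{orders}
\begin{gathered}
w_2,\ \im g_1=\mathcal O(|\rho|^3),\qquad y_1=1+\rho\lambda+\mathcal O(\rho^2),\qquad p_1=b+\mathcal O(|\rho|),\\
y_2,\ \ p'_1-p_1,\ \ p_2-g_2,\ \ p'_2-\Gamma_2=\mathcal O(\rho^2).
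\end{gathered}
\end{equation}

\smallskip\noindent\emph{Step 2: The choice of $\sigma$.} Put $\mathcal J(X,P):=\im(P_1\bar X_1)+N\im(P_2\bar X_2)$. This quantity does not change when a real multiple of $X$ is added to $P$. The definition of $g_1$ gives $\mathcal J(w,p)=0$. By \eqref{Lexp} and \eqref{orders},
\[
\mathcal J(y,p')=\mathcal J(y,\Gamma)=-\sqrt\lambda\,\frac ah+\sigma\rho ND^2\sin\psi_*+o(\rho^2).
\]
Since $\sin\psi_*=\kappa\theta_*$, we have $|\rho|ND^2\sin\psi_*=(\alpha^2+o(1))\sqrt\lambda K\rho^2$. On the other hand, $0<a/h\le(1-\varepsilon)K\rho^2$. Thus $\mathcal J(y,p')$ has opposite signs at $\sigma=\pm1$. By continuity, we can fix $\sigma$ with $\mathcal J(y,p')=0$.

By rotation invariance and symmetry, it suffices to test pairs in which the first triple is unrotated and the second is rotated by $t\in[-\pi,\pi]$. Put $d:=|e^{\ii t}-1|$, so that $2|t|/\pi\le d\le|t|$.

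\smallskip\noindent\emph{Step 3: Pairs from one family.} Let $(X,P)$ be $(w,p)$ or $(y,p')$, and let $t\ne0$. Since $\mathcal J(X,P)=0$, the defect equals
\[
\big|\im(P_1\bar X_1)\sin t+\im(P_2\bar X_2)\sin Nt\big|=|\im(P_2\bar X_2)|\,|\sin Nt-N\sin t|=\mathcal O(|\rho|^3N^2t^2)=o(d^2).
\]
Using $|e^{\ii Nt}-1|\le Nd$ and $N|P_2|\le\alpha B+o(1)$, we bound the margin from below by
\[
\big(r^2-b^2-\alpha^2B^2-o(1)\big)d^2=\big(\varepsilon/2-o(1)\big)B^2d^2.
\]
Hence \eqref{interp} is strict for small $\delta$.

\smallskip\noindent\emph{Step 4: Pairs from different families.} Consider the points $w$ and $R_ty$. Put $\Sigma:=A^2+B^2d^2$, which has order $\rho^2+d^2$. The identity $|e^{\ii t}(1+\rho\lambda)-1|^2=\rho^2\lambda^2+(1+\rho\lambda)d^2$ and \eqref{orders} give
\[
r^2\norm{R_ty-w}^2\ge A^2+r^2d^2-o(\Sigma),\qquad|e^{\ii t}p'_1-p_1|^2\le b^2d^2+o(\Sigma).
\]
The number $\Gamma_2$ is a convex combination of $De^{\pm\ii\psi_*}$. Lemma~\ref{key}(i), applied at $Nt/\theta_*$, therefore yields
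\[
|e^{\ii Nt}\Gamma_2-g_2|^2\le D^2(\theta_*^2+N^2t^2)\le\alpha^2(A^2+B^2t^2).
\]
For $t^2\le|\rho|$, the right-hand side is $(\alpha^2+o(1))\Sigma$. For $t^2>|\rho|$, the left-hand side is at most $4D^2=o(\Sigma)$. In both cases, $|e^{\ii Nt}p'_2-p_2|^2\le(\alpha^2+o(1))\Sigma$. The margin is thus at least $(\varepsilon/2-o(1))\Sigma$.

The second coordinate contributes $\mathcal O(|\rho|^3)$ to the defect. By the choice of the values in $\mathcal T$, the remaining contribution is
\[
\tfrac12\big|\re\big[(\bar p_1y_1-p'_1)(e^{\ii t}-1)\big]\big|=\mathcal O(|\rho|d^2+\rho^2d),
\]
because $\bar p_1y_1-p'_1$ has real part $\mathcal O(|\rho|)$ and imaginary part $\mathcal O(\rho^2)$. The defect is therefore $o(\Sigma)$, and \eqref{interp} is again strict.
\end{proof}

\subsection{The Full Parameter Range}

When $L\tau$ dominates $\Omega$, one frequency suffices, as in the heavy-ball cycles of \cite{GTD}.

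\begin{Proposition}\label{planar}
If $L|\rho|<1$ and $1-\beta\le L\tau/10$, then the parameters of Algorithm~{\rm\ref{alg}} admit a cycle in $\F_{-L,L}$.
\end{Proposition}

\begin{proof}
Here $c=0$ and $r=1$. Keep the parameters fixed and let $\omega\downarrow0$ with $2\pi/\omega$ an integer. Then $\Lambda:=\Lambda(\omega)=-\ii a\omega/\tau+\mathcal O(\omega^2)$, so $0<|\Lambda|\le|e^{\ii\omega}-1|/9$ for small $\omega$. In $\mathbb C$, take $x^k_\ex:=e^{\ii k\omega}$ and the triples
\[
\big(e^{\ii t},\,0,\,\Lambda e^{\ii t}\big)\quad\text{and}\quad\big((1+\rho\Lambda)e^{\ii t},\,\rho|\Lambda|^2,\,\Lambda e^{\ii t}\big),\qquad t\in\omega\mathbb Z .
\]
They satisfy assumption (b) of Proposition~\ref{real}. Two distinct triples at the same angle have zero defect and positive margin. If the angles differ by $t\notin2\pi\mathbb Z$, then $d:=|e^{\ii t}-1|\ge9|\Lambda|$. Direct expansion bounds the defect by
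\[
|\im\Lambda|\,|\sin t|+\tfrac14|\rho||\Lambda|^2d^2\le\big(\tfrac19+\tfrac14|\Lambda|^2\big)d^2.
\]
For small $\omega$, the two points are at least $8d/9$ apart, so the margin is at least $(\frac{64}{81}-|\Lambda|^2)d^2$. Since $\frac49<\frac{64}{81}$, assumption (a) holds as well.
\end{proof}

\begin{Theorem}\label{cyc}
There is an absolute constant $c_0>0$ such that the parameters of Algorithm~{\rm\ref{alg}} admit a cycle in $\F_{-L,L}$ whenever $L|\rho|<1$ and $1-\beta\le c_0\Theta$.
\end{Theorem}

\begin{proof}
Take $\delta\le1$ from Theorem~\ref{sharpcyc} with $\mu=-1$ and $\varepsilon=1/2$. Put $\delta_0:=\delta^{5/2}$ and $c_0:=\delta_0/20$. If $h>\delta_0\rho^2$, then $\Theta\le2\tau/\delta_0$. Hence $a\le\tau/10$, and Proposition~\ref{planar} applies.

If $h\le\delta_0\rho^2$, then $\Theta\le2\rho^2h$ and $a\le\delta_0\rho^2h/10$. Since $\kappa\ge\cos1>1/2$, we have $K(-1)>1/5$. Theorem~\ref{sharpcyc} therefore applies with $(\delta\tau,\delta\rho)$ in place of $(\tau,\rho)$ and gives a cycle for some $f\in\F_{-1,1}$. The original parameters generate the same iterates on $\delta f\in\F_{-1,1}$.
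\end{proof}

Substitution into Theorems~\ref{conv} and \ref{cyc} gives the order of the largest admissible perturbation.

\begin{Corollary}
Let $L\tau=(1-\beta)/16$. The parameters of Algorithm~{\rm\ref{alg}} are convergent on $\F_{-L,L}$ if $L|\rho|\le\frac12(1-\beta)^{1/4}$. They admit a cycle in this class if $2c_0^{-1/2}(1-\beta)^{1/4}\le L|\rho|<1$.
\end{Corollary}

\begin{Remark}\label{rem}
{\bf(i)} \emph{The relative error bound alone does not give the threshold.} Let $L=1$, let \eqref{range} hold with $\delta$ small, and let $a=16\rho^2h$. Theorem~\ref{conv} applies. Choose $\omega$ as in \eqref{Lexp} with $\lambda=1/2$, so that $\Lambda(\omega)=1/2+\mathcal O(\rho^2)$. For $f(x)=|x|^2/4$ on $\mathbb C$, the directions $\Lambda(\omega)x^k_\ex$ sustain a periodic orbit of IGDm. Their relative error is $\mathcal O(\rho^2)$, well below the level $\nu\ge|\rho|$ that the reduction in \cite{KMT} assigns to SAMm and EGm.

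{\bf(ii)} \emph{Strong convexity does not remove the threshold.} For $\rho=0$ and $\gamma=\beta$, the method has no cycles on convex $L$-smooth functions when $L\tau\le1$, for any $\beta<1$; see \cite{WCP}. Now fix $0<\mu<L$ and a sufficiently small $\rho\ne0$ of either sign. For all $\beta$ close to one, Theorem~\ref{sharpcyc} with $\varepsilon=1/2$ gives a cycle in $\F_{\mu,L}$ already at
\[
L\tau=\frac{4(1-\beta)^2}{K(\mu/L)^2(L\rho)^4}.
\]
Quadratic models do not show this effect. By \eqref{char}, Algorithm~\ref{alg} converges on every strongly convex $L$-smooth quadratic function when $L\tau<1/3$.
\end{Remark}

\section{Concluding Remarks and Future Research}\label{conc}

For constant parameters with $\gamma\in[0,1]$ and $L|\rho|<1$, the damping $1-\beta$ that SAMm and EGm need on $\F_{-L,L}$ has order $L\tau+(L\rho)^2\sqrt{L\tau}$. In the range \eqref{range}, we have also found its asymptotically exact constant for each class $\F_{\mu,L}$.

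The factor $8$ in Theorem~\ref{conv} is not optimized, and \eqref{old} can allow larger stepsizes when $\beta$ or $|\rho|$ is small. The results of \cite{KMT} also cover variable coefficients and require only that the values $f(x^k)$ be bounded from below. We have not treated that generality. The exact threshold outside \eqref{range}, the stability of our cycles, and the smallest dimension in which the constant $K$ is attained remain open. It would also be useful to know how the threshold changes when the inner step in \eqref{field} is repeated, since for $\rho<0$ this leads from EGm to the proximal point method with momentum.

\end{document}
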